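# Consistent and inconsistent treatments of the initial state in maximum-likelihood estimation of multivariate autoregressive state-space (MARSS) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report studies maximum-likelihood estimation of linearly constrained Gaussian MARSS models with $m$ states and time-constant parameters. A common way to avoid a prior is to estimate, as a fixed parameter, the state $k$ steps before the first observation, usually with $k=1$. I show that for every $1\le k<m$ this can be inconsistent, even when the process is stable, the parameters are identified and the likelihood is bounded. For $k=1$, stable zero-mean data with observation error, and compact sets of stable models with nonsingular one-step variance, I find the criterion that the estimate minimizes in the limit. It is the Kullback–Leibler rate minus a sum over the non-minimum-phase zeros of the fitted model.

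The threshold $k=m$ is sharp. For $k\ge m$ and a correctly specified, non-explosive process with full-rank spectrum, the spectral density fitted to $T$ complete observations has truncated squared log-error $O(\log T/T)$ almost surely. This allows unit roots, singular noise variances and non-compact parameter sets. The underlying finite-sample bound also allows missing values. For explosive processes, an estimated initial state can fail for every $k\ge1$. In models without drift, starting the state at zero with $k\ge m$ restores the rate, provided the true model is controllable and each explosive eigenvalue has one Jordan block.

## 1 Overview

MARSS models describe a hidden autoregressive process that is observed with error. They are usually fitted by maximum likelihood; see Harvey (1989) for background. The likelihood is not defined until the initial state has been specified. Holmes (2013) derives an EM algorithm for a broad class of constrained and degenerate MARSS models, and warns that a misspecified prior on the initial state can ruin the estimates without any visible sign. Her remedy, following Harvey (1989, sec. 3.4.4), is to estimate the initial state as a fixed parameter. This report asks whether maximizing the resulting likelihood recovers the model.

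The answer depends on when the state is started. I first treat the usual case, a fixed $x_0$, and show that its likelihood contains a data-independent reward of order $T$ for certain degenerate models (Theorem 1). Such a reward causes inconsistency for any start between 1 and $m-1$ steps before the data (Theorem 2). I then show that $m$ steps suffice for non-explosive processes with full-rank spectrum, whatever the constraints (Theorems 3 and 4). The same proof shows that, when the transition matrix and process variance are bounded, a misspecified positive-definite prior is asymptotically harmless. So for long series it is the remedy, rather than the prior, that needs care. Explosive processes are treated last (Theorems 5 and 6).

Parts of the mechanism are known. Least squares with estimated presample values favors noninvertible moving averages (Osborn, 1976). A Kalman filter started at zero variance can miss the stabilizing Riccati solution (de Souza et al., 1986). Profile and diffuse likelihoods differ by a determinant, which affects the probability of a zero variance estimate (Shephard and Harvey, 1990; Francke et al., 2010). To my knowledge, the general limit and the threshold $k=m$ are new.

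The closest consistency results are those for stationary ARMA likelihoods on non-compact parameter sets (Hannan and Deistler, 1988), and that of Douc et al. (2011) for compact sets of stable models with nonsingular observation error. For least squares in autoregressions without observation error, Lai and Wei (1983) removed all conditions on the roots in the scalar case. Phillips and Magdalinos (2013) showed that repeated explosive roots can cause inconsistency in the vector case. The Jordan block condition in Theorem 6 comes from that literature.

### 1.1 The MARSS model

The model is
$$
\begin{aligned}
x_t&=Bx_{t-1}+u+w_t, & w_t&\sim \mathrm{MVN}(0,Q),\\
y_t&=Zx_t+a+v_t, & v_t&\sim \mathrm{MVN}(0,R),\\
x_{1-k}&\sim \mathrm{MVN}(\xi,\Lambda),
\end{aligned}\tag{1}
$$
with $x_t\in\mathbb R^m$ and $y_t\in\mathbb R^n$. The errors and the initial state are independent, and data are taken at $t=1,\dots,T$. I call $k\ge0$ the *lead*. A fixed initial state is the case $\Lambda=0$.

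Each of $B,u,Q,Z,a,R,\xi,\Lambda$ is an affine function of a vector $\theta\in\mathbb R^d$, $d\geq1$. The parameter set $\Theta$ is any subset of $\mathbb R^d$ on which $Q$, $R$ and $\Lambda$ are positive semidefinite. In asymptotic statements, $\Theta$ and $k$ are fixed and $T\to\infty$. A subscript $*$ marks true values.

The transfer function and spectral density are
$$
H(z)=\big[\,Z(I-zB)^{-1}Q^{1/2},\ R^{1/2}\,\big],\qquad \Phi(z)=H(z)H(1/z)^\top .
$$
These rational functions are defined whether or not $B$ is stable, meaning that its spectral radius is less than 1. The spectrum has *full rank* if $\det\Phi\not\equiv0$. An integral written without a variable is the average over the unit circle. The symbol $\preceq$ is the positive semidefinite order, and $C$ is a constant that may change from line to line.

### 1.2 The likelihood and the estimation error

Let $y\in\mathbb R^N$ collect the observed values, with mean $\mu_\theta$ and variance $\Sigma_\theta$ under (1). The likelihood $p_\theta(y)$ is the corresponding normal density. Only $\theta$ with $\Sigma_\theta\succ0$ take part in the maximization. Since the supremum need not be attained, an *ML estimate* is any $\hat\theta$ whose log-likelihood is within 1 of the supremum.

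I use two measures of error. The first is the Rényi divergence between densities of the whole sample,
$$
D(p,p')=-2\log\int_{\mathbb R^N}\sqrt{p(y)p'(y)}\,dy\ \ge 0 .
$$
The second is the truncated squared log-error of the spectrum,
$$
\mathcal E(\theta)=\int\min\Big\{1,\ \big\|\log(\Phi_*^{-1/2}\Phi_\theta\Phi_*^{-1/2})\big\|^2\Big\}.
$$
The norm is the operator norm, and the integrand is 1 where $\Phi_\theta$ is singular.

### 1.3 Missing values

Theorem 3 allows missing values in a nonrandom pattern. In the other theorems the data are complete, so $N=nT$.

## 2 Results needed for the derivations

### 2.1 Toeplitz matrices

Let $\Gamma_T(\Psi)$ be the variance of $T$ consecutive values of a stationary process with spectral density $\Psi$. Its quadratic form is $\int f^*\Psi f$, where $f$ is a vector polynomial of degree less than $T$. For continuous $\Psi\succ0$ and continuous $\Psi_0$, the Szegő limits are
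$$
\tfrac1T\log\det\Gamma_T(\Psi)\to\int\log\det\Psi,\qquad
\tfrac1T\operatorname{tr}\big(\Gamma_T(\Psi)^{-1}\Gamma_T(\Psi_0)\big)\to\int\operatorname{tr}(\Psi^{-1}\Psi_0)\tag{2}
$$
(Gutiérrez-Gutiérrez and Crespo, 2012).

Let $e$ hold the values of a zero-mean stationary Gaussian process with spectral density $\Psi_0$ on a nonrandom interval of length $T'=T-o(T)$. Then almost surely, for all continuous $\Psi\succ0$,
$$
\tfrac1T\,e^\top\Gamma_{T'}(\Psi)^{-1}e\to\int\operatorname{tr}(\Psi^{-1}\Psi_0).\tag{3}
$$
Indeed, the quadratic form has fourth central moment $O(T^2)$. Borel–Cantelli gives (3) for a countable dense set of $\Psi$, and monotonicity in $\Psi$ gives the rest. Adding a vector of norm $o(\sqrt T)$ to $e$ does not change the limit.

I also use the fact that $y^\top\Sigma^{-1}y$ cannot increase when coordinates of $y$ are deleted, along with the matching rows and columns of $\Sigma$.

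### 2.2 Filtering out the state

Write $\|g\|_1$ and $\|g\|$ for the $\ell^1$ and $\ell^2$ norms of the coefficients of a polynomial $g$. Let $\chi(z)$ be $\det(I-zB)$, rescaled so that $\|\chi\|_1=1$. Then $\chi H$ is a polynomial of degree at most $m$, and its first block has degree at most $m-1$.

Let $L$ be the lag operator and $\epsilon_t$ the standardized errors. Expressing $y_{t-m},\dots,y_t$ in terms of $x_{t-m}$ and applying the Cayley–Hamilton theorem gives
$$
\chi(L)y_t=\text{constant}+(\chi H)(L)\epsilon_t,\qquad t>m.\tag{4}
$$
Whatever the initial state, this is stationary with spectral density $M=|\chi|^2\Phi$, a trigonometric polynomial of degree at most $m$.

### 2.3 A uniform bound on the likelihood ratio

The first lemma combines a standard Hellinger argument (Barron and Cover, 1991) with a count of sign patterns. The count is that $s$ real polynomials of degree at most $\ell\ge1$ in $d$ variables realize at most $(8e\ell s)^d$ patterns in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

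**Lemma 1.** *Let the entries of $\mu_\theta$ and $\Sigma_\theta$ be polynomials of degree at most $\ell$ in $\theta\in\mathbb R^d$. Let $y$ have any density $p_*$, and let $A\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ the following holds. If $\|y\|^2\le A$, then every $\theta$ with $\Sigma_\theta\succeq I/A$ and $\log p_\theta(y)\ge-A$ satisfies*
$$
\log\frac{p_\theta(y)}{p_*(y)}+D(p_\theta,p_*)\le Cd\log(N\ell A)+2\log(1/\delta),
$$
*where $C$ is an absolute constant.*

*Proof.* Consider those $\theta$ that meet the conditions for at least one $y$ with $\|y\|^2\le A$. For that $y$,
$$
\log\det\Sigma+(y-\mu)^\top\Sigma^{-1}(y-\mu)\le2A,\qquad \log\det\Sigma\ge-N\log A .
$$
Also $y^\top\Sigma^{-1}y\le A^2$. It follows that $\log\det\Sigma$, $\mu^\top\Sigma^{-1}\mu$, and the entries of $\Sigma^{-1}$ and $\Sigma^{-1}\mu$ all lie in $[-8NA^2,8NA^2]$.

Divide these $\theta$ into cells by comparing each of these quantities with a grid of mesh $1/(5NA)$. Within a cell, $\log p_\theta(y)$ varies by at most 1 whenever $\|y\|^2\le A$. Each comparison is the sign of a polynomial of degree at most $(N+1)\ell$: exponentiate the first quantity, and multiply the others by $\det\Sigma$. So the number of cells is $J\le(N\ell A)^{Cd}$.

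The divergence $D(p_\theta,p_*)$ is bounded on each cell, because the densities there have a common positive lower bound at each $y$. Choose $\theta'$ in each cell with divergence within 1 of the supremum. Since $\mathrm E_*\sqrt{p_{\theta'}/p_*}=e^{-D/2}$, Markov's inequality gives
$$
\Pr\big\{\log(p_{\theta'}/p_*)+D(p_{\theta'},p_*)>2\log(J/\delta)\big\}\le\delta/J .
$$
Sum over the cells. ∎

For model (1) we can take $\ell=2(T+k)+1$.

### 2.4 From the divergence to the spectrum

**Lemma 2.** *Let $p_\theta$ and $p_*$ be the densities of $T>2m$ consecutive complete observations from two models of the form (1), and let $\Phi_*$ have full rank. Then*
$$
T\,\mathcal E(\theta)\le C\big(D(p_\theta,p_*)+mn\big).
$$

*Proof.* Apply the filter $\chi_\theta\chi_*(L)$, which cannot increase $D$. By (4), the two variances become $\Gamma_{T-2m}(\Psi)$ and $\Gamma_{T-2m}(\Psi_*)$. Here $\Psi=|\chi_\theta\chi_*|^2\Phi_\theta$ and $\Psi_*=|\chi_\theta\chi_*|^2\Phi_*$ have degree at most $2m$. If $\rho_i$ are the generalized eigenvalues of this pair of matrices, the formula for the divergence between normal densities gives
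$$
D\ge\sum_i\varphi(\rho_i),\qquad \varphi(\rho)=\log\cosh(\tfrac12\log\rho).
$$

If $\deg f<T-2m$, then $f^*\Psi f$ has degree less than $T$. Its integral therefore equals its average over any $T$ equally spaced points $z_j$ of the circle. The same holds for $\Psi_*$. So our pair of forms is the restriction, to a subspace of codimension $2mn$, of the block-diagonal pair with blocks $\Psi(z_j)/T$ and $\Psi_*(z_j)/T$.

For almost every rotation of the points, the generalized eigenvalues of that pair are the eigenvalues of the matrices $\Phi_*(z_j)^{-1}\Phi_\theta(z_j)$. By interlacing, restriction reduces the number of eigenvalues with $\varphi(\rho)>s$ by at most $2mn$ in each tail. Integrating over $0<s<1$ and averaging over rotations,
$$
D\ge T\int\sum_{\rho\in\operatorname{spec}(\Phi_*^{-1}\Phi_\theta)}\min\{1,\varphi(\rho)\}\ -\ 4mn .
$$
Finally, $\min\{1,\log^2\rho\}\le C\min\{1,\varphi(\rho)\}$. ∎

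## 3 The limit of the estimates, fixed $x_0$

In this section and the next, the data come from (1) with $u_*=0$, $a_*=0$, $B_*$ stable and $R_*\succ0$. The true initial state may be fixed or Gaussian. The fitted model has $u=0$, $a=0$ and $\Lambda=0$. The initial state $\xi$ ranges over $\mathbb R^m$, and $\psi=(B,Q,Z,R)$ ranges over a set $\mathcal C$.

Call $\mathcal C$ *regular* if it is compact and each of its points has $B$ stable and $ZQZ^\top+R\succ0$. For $k\ge1$, every one-step prediction variance is at least $ZQZ^\top+R$. The likelihood on a regular set is therefore bounded for each $T$.

The Kullback–Leibler rate is
$$
\mathrm{KL}(\psi)=\tfrac12\int\Big(\operatorname{tr}(\Phi_\psi^{-1}\Phi_*)-\log\det(\Phi_\psi^{-1}\Phi_*)-n\Big).
$$
It is infinite if $\Phi_\psi$ is singular somewhere on the circle, since the trace is then not integrable.

Let $z_1,z_2,\dots$ be the common zeros, with multiplicity, of the $n\times n$ minors of $H_\psi$ in the open unit disc. These are the non-minimum-phase zeros. On a regular set none of them is 0, because $H(0)$ has full row rank. Put
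$$
h(\psi)=\sum_j\log(1/|z_j|).
$$

**Theorem 1.** *In this setting, let $k=1$ and let $\mathcal C$ be regular. Almost surely, every limit point of a sequence of ML estimates $\hat\psi_T$ minimizes*
$$
\mathrm{KL}(\psi)-h(\psi)\quad\text{over }\psi\in\mathcal C .
$$

Since $R_*\succ0$, we have $h(\psi_*)=0$. Suppose $\psi_*\in\mathcal C$. The estimate is then consistent if $h<\mathrm{KL}$ at every other point of $\mathcal C$, and inconsistent if $h>\mathrm{KL}$ at any one point.

For the proof, maximize over $\xi$. This leaves the criterion
$$
f_T(\psi)=\tfrac1T\big(\log\det\Sigma_\psi+S_T(\psi)\big),\qquad
S_T(\psi)=\min_{v\in\mathcal V_\psi}(y-v)^\top\Sigma_\psi^{-1}(y-v),
$$
where $\mathcal V_\psi$ is the space of sequences $(ZB^t\xi)_{t=1}^T$. I treat the two terms in turn.

### 3.1 Derivation of the limit of the determinant

We have $\log\det\Sigma=\sum_t\log\det F_t$, where $F_t=\operatorname{var}(y_t\mid y_1,\dots,y_{t-1})$. Because $x_0$ is fixed, time invariance and the Markov property give
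$$
F_t=\operatorname{var}(y_{t+1}\mid x_1,y_1,\dots,y_t)\preceq F_{t+1}.
$$
So $\log\det F_t$ increases to a finite limit $\kappa(\psi)$, and $T^{-1}\log\det\Sigma_\psi\to\kappa(\psi)$. Each $F_t$ is continuous on $\mathcal C$. Monotonicity therefore also gives
$$
\liminf \tfrac1T\log\det\Sigma_{\psi_T}\ge\kappa(\psi)\qquad\text{whenever }\psi_T\to\psi.\tag{5}
$$

To evaluate $\kappa$, suppose $\Phi\succ0$ on the circle. Take the Smith form of $\chi H$ and split its diagonal factor according to whether the zeros lie inside or outside the disc. This gives $H=H_1H_2$, where:

- $H_1$ is a square polynomial matrix, and the zeros of $\det H_1$ are exactly the $z_j$;
- $H_2$ is analytic on the closed disc and has a right inverse that is analytic there.

Let $\mathcal T(H)$ be the block lower-triangular Toeplitz matrix of the first $T$ Taylor coefficients of $H$. The map $\mathcal T$ is multiplicative and $\Sigma=\mathcal T(H)\mathcal T(H)^\top$. Hence
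$$
\log\det\Sigma=2T\log|\det H_1(0)|+\log\det\big(\mathcal T(H_2)\mathcal T(H_2)^\top\big).
$$
Because of the right inverse, $\mathcal T(H_2)\mathcal T(H_2)^\top\succeq cI$ with $c>0$ independent of $T$. The matrix $\Gamma_T(H_2H_2^*)$ exceeds it by a positive semidefinite matrix of bounded trace, since the coefficients of $H_2$ decay geometrically. Their log-determinants thus differ by $O(1)$.

Jensen's formula says $\log|\det H_1(0)|=\int\log|\det H_1|-h$. Combining this with (2),
$$
\kappa(\psi)=\int\log\det\Phi_\psi-2h(\psi).\tag{6}
$$

### 3.2 Derivation of the limit of the quadratic term

Let the columns of $U$ be a basis of $\mathcal V_\psi^\perp$. Then $S_T=y^\top U(U^\top\Sigma U)^{-1}U^\top y$. The difference $\Gamma_T(\Phi)-\Sigma$ is the variance contributed by a stationary $x_0$, so its range lies in $\mathcal V_\psi$. We may therefore replace $\Sigma$ by $\Gamma_T(\Phi)$ in the definition of $S_T$.

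The data differ from a stationary process by a square-summable sequence, so (3) applies to them. Taking $v=0$ gives
$$
\limsup S_T(\psi)/T\le\int\operatorname{tr}(\Phi_\psi^{-1}\Phi_*).\tag{7}
$$
If $\Phi_\psi$ is singular somewhere on the circle, the right side is infinite and (7) is trivial.

For the lower bound, let $\psi_T\to\psi$ and $\Psi=\Phi_\psi+\varepsilon I$. Eventually $\Phi_{\psi_T}\preceq\Psi$, and then
$$
S_T(\psi_T)\ge\min_{v\in\mathcal V_{\psi_T}}(y-v)^\top\Gamma_T(\Psi)^{-1}(y-v).
$$
The minimizing $v$ has norm $O(\|y\|)=O(\sqrt T)$. It satisfies the recurrence $\chi_{\psi_T}(L)v_t=0$ for $t>m$. The companion matrices of these recurrences form a compact set of stable matrices, so $\|v_t\|\le C\rho^t\|v\|$ for a fixed $\rho<1$.

Delete the first $\lfloor\sqrt T\rfloor$ time steps. What remains of $v$ has norm $o(1)$. Apply (3) and let $\varepsilon\downarrow0$ to get
$$
\liminf S_T(\psi_T)/T\ge\int\operatorname{tr}(\Phi_\psi^{-1}\Phi_*).\tag{8}
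$$

Put $f(\psi)=\kappa(\psi)+\int\operatorname{tr}(\Phi_\psi^{-1}\Phi_*)$. By (6), $f$ equals $2(\mathrm{KL}-h)$ plus a constant, with both sides infinite in the singular case. If $\hat\psi_T\to\psi$ along a subsequence, then (5), (7) and (8) give, for every $\psi'\in\mathcal C$,
$$
f(\psi)\le\liminf f_T(\hat\psi_T)\le\limsup f_T(\psi')\le f(\psi').
$$
This proves Theorem 1. ∎

## 4 Fixed initial states with lead less than $m$

The data and the fitted model are as in section 3. Assume that the first row of $Z_*$ is $(1,0,\dots,0)$. A change of state basis achieves this whenever that row is nonzero.

For $m\ge2$, define $\psi_\varepsilon$ by
$$
Bx=(x_2,\dots,x_m,0)^\top,\quad Q=gg^\top,\quad g=(\varepsilon,0,\dots,0,1)^\top,\quad Z=Z_*,\quad R=\operatorname{diag}(0,1,\dots,1).
$$
This model is stable and has $ZQZ^\top+R\succ0$, so it can belong to a regular set.

**Theorem 2.** *In this setting, let $1\le k<m$. Let $\varepsilon>0$ be sufficiently small, depending on the true model, and let $\mathcal C$ be any regular set containing $\psi_\varepsilon$. There is $c>0$ such that almost surely, for all large $T$, every ML estimate has*
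$$
\lambda_{\min}(\hat R)\le e^{-cT}.
$$
*If $\Phi_*$ has $m$ distinct poles in $0<|z|<1$, then no limit point of the estimates has spectral density $\Phi_*$.*

### 4.1 Derivation of the inconsistency

Under $\psi_\varepsilon$, write $w_t=g\zeta_t$. The first observed series is
$$
y_{1,t}=\zeta_{t-m+1}+\varepsilon\zeta_t.\tag{9}
$$
The $\zeta_s$ are independent standard normals for $s\ge2-k$. The earlier ones that appear in (9) are distinct coordinates of $\xi$.

Since $k<m$, the value $\zeta_{2-m}$ is one of those coordinates. Thus $y_{1,1}$ has variance $\varepsilon^2$ and determines $\zeta_1$. Then $y_{1,m}$ has conditional variance $\varepsilon^2$ and determines $\zeta_m$, and so on in steps of $m-1$. Every other observation has variance at most $C$, uniformly in $\varepsilon\le\frac12$. Hence
$$
\log\det\Sigma\le (T/m)\log\varepsilon^2+CT .
$$

The quadratic term in the likelihood is the least squared norm of a standardized error sequence that reproduces the data. Set $\zeta_s=0$ for $s>T-m+1$ and solve (9) backward in time. This gives $\|\zeta\|\le\|y\|/(1-\varepsilon)$. Choose $\xi$ to match the early values, and let the observation errors account for the other series. For this $\xi$, the quadratic term is at most $C\|y\|^2$.

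Almost surely $\|y\|^2\le CT$ for large $T$. Also $\log p_*(y)\le CT$, because $R_*\succ0$. So for small $\varepsilon$ and all large $T$,
$$
\log p_{\hat\theta}(y)\ge0\qquad\text{and}\qquad\log p_{\hat\theta}(y)-\log p_*(y)\ge T.
$$

Apply Lemma 1 with $A=e^{cT}$ and $\delta=T^{-2}$, and use Borel–Cantelli. If $\hat R\succeq I/A$, then $\Sigma_{\hat\theta}\succeq I/A$, and the log-likelihood ratio is at most $CdcT+O(\log T)$. For small $c$ this is a contradiction, which proves the first claim.

Every limit point therefore has singular $R$. Suppose a stable model has $\Phi=\Phi_*$. The poles of $\Phi$ in $0<|z|<1$ are eigenvalues of $B$, so $B$ is invertible when there are $m$ of them. Then $R=\lim_{z\to\infty}\Phi(z)=R_*\succ0$. This proves the second claim. ∎

### 4.2 Special case: a MAR(1) process with observation error

Take $Z=I$ known, $B$ and $Q$ unconstrained, and $R$ diagonal. Let $B_*$ be stable and diagonal with distinct nonzero entries, and let $Q_*=R_*=I$.

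The true parameters are identified among stable models. The spectrum determines $R$ as above, hence the autocovariances of $x_t$, hence $B$ and $Q$. Yet for $1\le k<m$, the ML estimate is inconsistent on every regular set containing $\psi_*$ and $\psi_\varepsilon$. With an estimated $x_0$, two states are enough for this to happen. Theorem 4 will show that the same data and the same set give a consistent estimate when $k=m$.

## 5 The general case with lead at least $m$

Now let $\Theta$ be general, with no stability or compactness requirement. I assume only that, for some $\gamma\in(0,1]$,
$$
\operatorname{var}_\theta(x_1)\succeq\gamma W_\theta\quad\text{for all }\theta\in\Theta,\qquad
W=\sum_{j=0}^{m-1}B^jQ(B^j)^\top.\tag{10}
$$
When $k\ge m$, this holds with $\gamma=1$, however $\xi$ and $\Lambda$ are fixed or estimated. It also holds for any lead if $\Lambda\succeq\gamma W$. That includes the stationary prior. It includes any fixed positive-definite prior when $B$ and $Q$ are bounded.

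A *window* $Y$ is the stacked vector of $3m+2$ consecutive, completely observed $y_t$. Let $\sigma(y)$ be the smallest eigenvalue of the average of $YY^\top$ over all windows, or 0 if there are none.

**Theorem 3.** *Assume (10) and $T\ge\max\{3m+2,k\}$. The likelihood is bounded on $\Theta$ whenever $\sigma(y)>0$.*

*Moreover, let the observed values have any density $p_*$, and let $A\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ the following holds. If $\|y\|^2\le A$ and $\sigma(y)\ge1/A$, then every $\theta\in\Theta$ with $\log p_\theta(y)\ge-A$ satisfies*
$$
D(p_\theta,p_*)\le\log\frac{p_*(y)}{p_\theta(y)}+Cd\big(m\log T+\log(nA/\gamma)\big)+2\log(1/\delta),
$$
*where $C$ is an absolute constant.*

**Theorem 4.** *Assume (10). Let $\theta_*\in\Theta$ have full-rank spectrum, and let $B_*$ have spectral radius at most 1. Let complete data follow $\theta_*$, except that $x_1$ may have any law that is absolutely continuous with respect to its law under $\theta_*$. Almost surely, ML estimates exist for all large $T$, and all of them satisfy*
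$$
D(p_{\hat\theta},p_{\theta_*})=O(\log T),\qquad \mathcal E(\hat\theta)=O(\log T/T).
$$
*If also $\psi=(B,Q,Z,R)$ ranges over a compact set on which $\Phi_\psi=\Phi_*$ only at $\psi_*$, then $\hat\psi\to\psi_*$.*

In section 4, the likelihood gained from a few directions with exponentially small variance, which $\xi$ could fit. The idea here is that under (10), one direction of very small variance forces a short linear relation to hold approximately in every window. The data then rule the model out.

### 5.1 A lower bound for the variance

Let $\Sigma^c$ be the variance of the complete series $y_1,\dots,y_T$. I claim that
$$
\Sigma^c\succeq\gamma\,\Gamma_T(M),\qquad M=|\chi|^2\Phi.\tag{11}
$$

Let $\Sigma^\circ$ be the variance of the series when $x_{1-m}=0$. In that model $\operatorname{var}(x_1)=W$, so (10) gives $\Sigma^c\succeq\gamma\Sigma^\circ$.

The matrix $\Gamma_T(M)$ is the variance of $(\chi H)(L)\epsilon_t$ for $1\le t\le T$. The first block of $\chi H$ has degree at most $m-1$, so process errors before time $2-m$ do not appear. Set them to zero. The same vector is then the output of the model with $x_{1-m}=0$, driven by the errors $\chi(L)\epsilon_t$.

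Since $\|\chi\|_1=1$, the operator $\chi(L)$ is a contraction on $\ell^2$. These errors therefore have joint variance at most $I$. Thus $\Gamma_T(M)\preceq\Sigma^\circ$, which proves (11).

### 5.2 Derivation of a relation that holds in every window

**Lemma 3.** *Assume (10) and $T\ge3m+2$. Put $\lambda=\lambda_{\min}(\Sigma^c_\theta)$ and $\beta=n(4T)^{6m+3}/\gamma$. There is a unit vector $c$ such that every window $Y$ satisfies*
$$
\mathrm E_\theta(c^\top Y)=0,\qquad \operatorname{var}_\theta(c^\top Y)\le\beta\lambda .
$$

*Proof.* We may assume $R\succ0$. The general case follows by using $R+\varepsilon I$ and taking a limit point of the unit vectors.

*A polynomial inequality.* Let $g$ be a scalar polynomial of degree at most $j$, and $f$ a vector polynomial with $\deg f+j<s$. Then
$$
\|gf\|\ge(2s)^{-j}\|g\|_1\|f\|.\tag{12}
$$
To see this, write $g$ as a constant $g_0$ times at most $j$ factors $1-\omega z$ or $z-\omega$, with $|\omega|\le1$. Then $\|g\|_1\le2^j|g_0|$. Multiplication by $1-\omega z$ is undone by a geometric series truncated to $s$ terms, which has operator norm at most $s$. Reversing the coefficients handles $z-\omega$.

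*Degrees of the minors.* Write $H=H_0+Z(I-zB)^{-1}G_0$, with $H_0=[0,R^{1/2}]$ and $G_0=[Q^{1/2},0]$. The minor of $H$ on rows $\mathcal I$ and columns $\mathcal J$, multiplied by $\det(I-zB)$, equals
$$
\det\begin{bmatrix}I-zB&(G_0)_{\cdot\mathcal J}\\-Z_{\mathcal I\cdot}&(H_0)_{\mathcal I\mathcal J}\end{bmatrix}.
$$
This is a polynomial of degree at most $m$. By the Cauchy–Binet formula,
$$
G=|\chi|^2\operatorname{adj}\Phi\qquad\text{and}\qquad\Delta=|\chi|^4\det\Phi
$$
are trigonometric polynomials of degrees at most $m$ and $2m$. They satisfy $G\succeq0$ and $MG=\Delta I$. Put $\alpha=\operatorname{tr}G$ and $\tau=\sup\Delta/\sup\alpha$, with suprema over the circle.

*Long filters.* We have $M\succeq(\Delta/\sup\alpha)I$. By the Fejér–Riesz theorem, $\Delta=|g|^2$ with $\deg g\le2m$, and $\sup\Delta\le\|g\|_1^2$. Apply (12) with $s=2T$, together with (11):
$$
\lambda/\gamma\ge\lambda_{\min}(\Gamma_T(M))\ge(4T)^{-4m}\tau.\tag{13}
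$$

*Short filters.* The columns $f_i$ of $z^mG$ are polynomials of degree at most $2m$. They satisfy
$$
\sum_i\int f_i^*Mf_i=\int\Delta\alpha\le\sup\Delta\,\sup\alpha,\qquad
\sum_i\|f_i\|^2\ge\frac1n\int\alpha^2\ge\frac{(\sup\alpha)^2}{n(2m+1)} .
$$
Therefore
$$
\lambda_{\min}(\Gamma_{2m+1}(M))\le n(2m+1)\tau.\tag{14}
$$

By (4) and (14), there is a real vector polynomial $f$, of degree at most $2m$ and norm 1, such that $f(L)^\top\chi(L)y_t$ has constant mean and variance at most $n(2m+1)\tau$.

The filter $(1-z)\chi f$ has at most $3m+2$ coefficients. Its output has mean zero and variance at most $4n(2m+1)\tau$. Two applications of (12) show that its norm is at least $(2T)^{-m}/T$. Normalize it to obtain $c$, and bound $\tau$ by (13). ∎

### 5.3 Derivation of the finite-sample bound

Fix $\theta$ with $\Sigma_\theta\succ0$, and suppose $\sigma(y)>0$. Then $\lambda>0$, since otherwise Lemma 3 would give a combination of observed values with zero variance. Also $\Sigma_\theta\succeq\lambda I$, because $\Sigma_\theta$ is a principal submatrix of $\Sigma_\theta^c$.

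Some window has $(c^\top Y)^2\ge\sigma(y)$. By Cauchy–Schwarz, the quadratic term in the likelihood is at least $(c^\top Y)^2/\operatorname{var}_\theta(c^\top Y)$. Thus
$$
-2\log p_\theta(y)\ge N\log\lambda+\frac{\sigma(y)}{\beta\lambda}.\tag{15}
$$
The right side is bounded below over $\lambda>0$, so the likelihood is bounded.

Suppose $\sigma(y)\ge1/A$ and $\log p_\theta(y)\ge-A$. If $\lambda\le1$, then (15) and $\log(1/\lambda)\le2\lambda^{-1/2}$ give
$$
\frac1{A\beta\lambda}\le(2A+2N)\lambda^{-1/2}.
$$
So in all cases
$$
\Sigma_\theta\succeq(4NA^2\beta)^{-2}I.\tag{16}
$$
Note that (16) needs no upper bound on $\|y\|$. Lemma 1, with $(4NA^2\beta)^2$ in place of $A$, now gives Theorem 3. ∎

### 5.4 Derivation of consistency

Absolute continuity of the law of $x_1$ passes to the law of the whole infinite series. So it suffices to prove Theorem 4 for data generated by $\theta_*$ itself.

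By (11) and full rank, $\Sigma_*\succ0$. The first $n(3m+2)$ disjoint windows therefore have a joint density, and are almost surely linearly independent. Hence $\sigma(y)\ge T^{-2}$ for large $T$.

Since $B_*$ has spectral radius at most 1, the means and variances grow at most polynomially. The quadratic term in $-2\log p_*(y)$ is chi-squared on $N$ degrees of freedom. By Markov's inequality and Borel–Cantelli, $\|y\|^2$ and $1-\log p_*(y)$ are at most $T^C$ for large $T$.

Apply Theorem 3 with $A=T^C$ and $\delta=T^{-2}$. Since $\log p_{\hat\theta}\ge\log p_*-1$, Borel–Cantelli gives the bound on $D$. Lemma 2 gives the bound on $\mathcal E$.

Finally, if $\hat\psi\to\psi$ along a subsequence, then $\Phi_{\hat\psi}\to\Phi_\psi$ at all but finitely many points. Since $\mathcal E(\hat\theta)\to0$, this forces $\Phi_\psi=\Phi_*$. ∎

## 6 Explosive models

When $B_*$ has an eigenvalue outside the unit circle, an estimated $\xi$ can absorb the random amplitude of the explosion. No lead prevents this.

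### 6.1 Explosive models, $\xi$ estimated

Take $m=n=1$, $Z=1$ and $u=a=\Lambda=0$. Write $(b,q,r)$ for $(B,Q,R)$. Put
$$
r_1=r_*+\frac{q_*}{b_*^2-1}.
$$

**Theorem 5.** *Let the data follow this model with $|b_*|>1$, $q_*>0$ and $r_1<q_*+b_*^2r_*$. (The last inequality is automatic if $b_*^2>2$.) Let $k\ge1$, let $\xi$ be free, and let $(b,q,r)$ range over any set containing $(b_*,0,r_1)$. Almost surely, $(b_*,q_*,r_*)$ is not a limit point of ML estimates.*

*Proof.* The limit $\eta=\lim x_t/b_*^t$ exists and is nonzero almost surely, and
$$
y_t-\eta b_*^t=v_t-\sum_{s>t}b_*^{t-s}w_s .
$$
The right side is stationary and ergodic, with variance $r_1$. At $(b_*,0,r_1)$, choose $\xi$ so that the mean is $\eta b_*^t$. This shows that
$$
\limsup\, -\tfrac2T\log p_{\hat\theta}(y)\le\log2\pi+\log r_1+1.\tag{17}
$$

Suppose the estimates $(b,q,r)$ converge to the true values along a subsequence. Put $e_t=y_t-by_{t-1}$ and $e_t^*=y_t-b_*y_{t-1}$ for $t\ge2$. Under the fitted model, $e$ is stationary with spectral density $M=q+r|1-bz|^2$. This converges uniformly to the spectral density $M_*>0$ of $e^*$.

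The map $y\mapsto(y_1,e)$ has unit Jacobian. Under the fitted model, $w_1$ enters $y_1$ but not $e$. Hence
$$
p_{\hat\theta}(y)\le(2\pi q)^{-1/2}p_{\hat\theta}(e).
$$
With (17) this gives $\|e\|^2=O(T)$. Also $\|e^*\|^2=O(T)$. Comparing last coordinates gives $|b-b_*|=O(\sqrt T\,|b_*|^{-T})$.

So $e-e^*$ has norm $o(1)$ on the times $t\le T-\sqrt T$. Delete the later times from the quadratic term, and apply (2) and (3):
$$
\liminf\,-\tfrac2T\log p_{\hat\theta}(y)\ge\log2\pi+\log F+1,\qquad \log F=\int\log M_* .
$$
By spectral factorization, $F$ is the larger solution of
$$
F+b_*^2r_*^2/F=q_*+r_*(1+b_*^2).
$$
At $q_*+b_*^2r_*$, the left side is at most the right side. Thus $F\ge q_*+b_*^2r_*>r_1$, contradicting (17). ∎

### 6.2 Explosive models, $\xi$ fixed at zero

**Theorem 6.** *Let $k\ge m$, and let $u=0$, $\xi=0$ and $\Lambda=0$ throughout an otherwise arbitrary $\Theta$. Let $\theta_*\in\Theta$ have full-rank spectrum and be controllable, meaning $W_*\succ0$. Assume that each eigenvalue of $B_*$ outside the unit circle has one Jordan block. Let complete data follow $\theta_*$, except that $x_1$ may have any density. Almost surely, ML estimates exist for all large $T$, and all of them satisfy*
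$$
\mathcal E(\hat\theta)=O(\log T/T).
$$

Stable, unit and explosive roots may all be present, and their numbers need not be known.

*Proof.* As in section 5.4, we may assume that $\theta_*$ generates the data. Bounds involving $T^C$ below hold almost surely for all large $T$, with nonrandom $C$.

Again $\sigma(y)\ge T^{-2}$, so ML estimates exist. We also have $-\log p_*(y)\le T^C$, because $\log\det\Sigma_*\le CT^2$. Let $\theta$ be an ML estimate. By (16) and the lower bound on its likelihood,
$$
\Sigma_\theta\succeq T^{-C}I,\qquad (y-\mu_\theta)^\top\Sigma_\theta^{-1}(y-\mu_\theta)\le T^C.\tag{18}
$$
Let a superscript $+$ denote restriction to the times $m+1,\dots,T$. The main step is to show that
$$
\Sigma_*^+\preceq T^C\,\Sigma_\theta^+.\tag{19}
$$

*The explosive part of the data.* Let $E$ be the explosive invariant subspace of $B_*$, with spectral projection $\Pi$. Let $B_e$ be the restriction of $B_*$ to $E$. By controllability,
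$$
\eta=\sum_{s\ge2-k}B_e^{-s}\Pi w_s
$$
is a nondegenerate Gaussian vector in $E$. For $\zeta\in E$, write $o(\zeta)$ for the sequence $(Z_*B_e^t\zeta)_t$. Since $\Pi x_t=B_e^t\eta-\sum_{s>t}B_e^{t-s}\Pi w_s$, we have
$$
y=o(\eta)+y',\qquad \mathrm E\|y'\|^2\le T^C,\qquad\|y'\|^2\le T^C.
$$
The fitted mean is the constant $a$. By (18), the vector $v=(Z_*B_e^t\eta-a)_t$ satisfies $v^\top\Sigma_\theta^{-1}v\le T^C$.

*Shifting in time.* Because $\Lambda=0$, the matrices $\operatorname{var}_\theta(x_t)$ increase with $t$. So for $0\le j\le m$, the block of $\Sigma_\theta$ on the times $m+1-j,\dots,T-j$ is at most $\Sigma_\theta^+$. Restricting $v$ to those times shows that
$$
o(B_e^{-j}\eta)^+-(a,\dots,a)
$$
has size at most $T^C$ in the norm defined by $(\Sigma_\theta^+)^{-1}$. Subtracting consecutive vectors gives the same bound for $o(\eta_j)^+$, where
$$
\eta_j=B_e^{-j}(I-B_e^{-1})\eta,\qquad 0\le j<m.
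$$

The Jordan block condition makes almost every vector in $E$ cyclic for $B_e^{-1}$. Also $I-B_e^{-1}$ is invertible. So the $\eta_j$ almost surely span $E$, and they do not depend on $T$. The bound therefore holds for $o(\zeta)^+$ with $\zeta$ in a fixed basis of $E$. This gives $\operatorname{var}_*(o(\eta)^+)\preceq T^C\Sigma_\theta^+$. The variance of $y'$ is covered by the first part of (18), and (19) follows.

*Removing the first $m$ observations.* Under $\theta$, their conditional variance given $y^+$ is at least $T^{-C}I$. Their conditional density is thus at most $T^C$.

Under $\theta_*$, their conditional variance is bounded above. The conditional quadratic term is chi-squared on $mn$ degrees of freedom, hence $O(\log T)$ by Borel–Cantelli. Their conditional density is thus at least $T^{-C}$. Consequently
$$
\log p_\theta(y^+)-\log p_*(y^+)\ge-C\log T.\tag{20}
$$

*Conclusion.* Transform the data to the standard normal vector $(\Sigma_*^+)^{-1/2}(y^+-\mu_*^+)$. The transformed means and variances are still polynomial in $\theta$, with the same degree bound. By (19) and (20), the conditions of Lemma 1 hold with $A=T^C$. Taking $\delta=T^{-2}$ gives $D(p_\theta^+,p_*^+)=O(\log T)$. Lemma 2 completes the proof. ∎

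## 7 Summary of requirements on the initial state

The positive statements below assume correctly specified dynamics, a full-rank spectrum, and the conditions on the law of $x_1$ in Theorems 4 and 6.

- **Estimated initial state, $1\le k<m$.** Stability, compactness, identifiability and a lower bound on the prediction variances do not together ensure consistency.
- **Estimated initial state, $k\ge m$.** The spectrum of a non-explosive process is estimated consistently on any parameter set containing the truth. No smaller positive lead works for all $m$-state models, although a particular model may satisfy (10) sooner.
- **Fixed positive-definite prior.** For a non-explosive process with $B$ and $Q$ bounded, the spectrum is estimated consistently even if the prior has the wrong mean and correlation structure. This is a statement about long series; the prior can still matter in short ones.
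- **Explosive process.** Estimating the initial state can fail at every positive lead. A zero start with $k\ge m$ and no drift works for controllable models with one Jordan block per explosive eigenvalue.

## 8 Implementation comments

In software that places the initial state at $t=0$ and handles missing values, such as the algorithm of Holmes (2013), a lead of $m$ is obtained by putting $m-1$ wholly missing time steps in front of the data. If $B$ is singular, some directions of $\xi$ do not affect the likelihood and should be fixed. The restrictions that her EM updates place on degenerate rows still apply.

The theorems concern the global maximum, which an EM run may not reach. In the setting of Theorem 2, a local search could stop near the truth, and a more thorough search would then replace it with an inconsistent estimate. The proofs of Theorems 4 and 6 use only $\log p_{\hat\theta}(y)\ge\log p_{\theta_*}(y)-1$, so they apply to any search that climbs that high.
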